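# Limits of Agnostic Quantum Learning of Boolean Linear Functions w.r.t. Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro showed that Boolean linear functions can be learned exactly from few quantum examples under biased product distributions, and asked about further types of noise and about lower bounds on the running time. We take up both questions for arbitrarily corrupted labels, that is, for proper agnostic learning under a known product distribution with biases at most $1-c$. We prove that if the largest absolute correlation of a Boolean function with a parity is $\theta$, then at most $\theta^{-2(2-c)/c}$ parities attain it. We construct functions showing that this exponent is optimal for every $c\in(0,1)$. Our proof gives a quantum learner for affine functions with excess error $\varepsilon$ and running time $\mathrm{poly}(n)(2/\varepsilon)^{O(1/c)}$, where earlier methods give $n^{O(\ln(1/\varepsilon)/c)}$. Under the quantum exponential time hypothesis, the order $1/c$ of the exponent is optimal as $c\to0$. Under the same hypothesis, linear functions without a constant term require quasipolynomial time for every fixed rational bias in $(0,1)$. Finally, our method gives proper agnostic tomography of stabilizer product states in time $\mathrm{poly}(n,1/\varepsilon)$, which answers a question of Chen, Gong, Ye and Zhang for this class.

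## 1. Introduction

Quantum learning theory asks when training data given in superposition [6] is more useful than classical data. Linear functions over $\mathbb F_2$ are a basic example. Under the uniform distribution, the Bernstein–Vazirani algorithm [5] identifies them from a constant number of quantum examples. This approach withstands arbitrary corruption of the labels, because the parities are orthonormal. By Parseval's identity, at most $\theta^{-2}$ of them have absolute correlation at least $\theta$ with a given Boolean function, and Fourier sampling finds them all.

Caro [7] extended exact learning of linear functions to biased product distributions, using $O(\ln n)$ quantum examples for fixed bias. He also showed that certain structured noise can be tolerated. His analysis needs the noisy Fourier coefficients to factorize, and he notes that it therefore does not cover the noise model of [13]. His open questions include stability under other types of noise and lower bounds on the running time.

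We determine how far such stability can go when the labels are arbitrary and the learner has to find a nearly best approximation in the class. The obstacle is that a bias destroys orthogonality. If all biases equal $\beta\in(0,1)$, even a constant function has correlation $\beta^k$ with each of the $\binom nk$ parities of size $k$. So the well-correlated parities cannot be listed in polynomial time. We show that Parseval's bound nevertheless survives for the *best* parities, with a different exponent, and we find that exponent.

### 1.1. Overview of the Results

Let the distribution be a known product distribution with all biases at most $1-c$ in absolute value, and put
$$\Lambda=\frac{2-c}{c}.$$

- **The number of best parities.** If the largest absolute correlation of $f$ with a parity is $\theta$, then at most $\theta^{-2\Lambda}$ parities attain it (Corollary 4.4). For every $c\in(0,1)$, no smaller exponent is valid (Theorem 6.3).
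- **Affine functions.** Parities and their negations can be learned properly and agnostically in time $(2/\varepsilon)^{2\Lambda}\,\mathrm{poly}(n,1/\varepsilon)$ (Theorem 5.2). Under the quantum exponential time hypothesis (QETH), the exponent must be $\Omega(1/c)$ for small rational $c$ (Theorem 6.6).
- **Linear functions.** If negations are not allowed and all biases equal a fixed rational $\beta\in(0,1)$, then under QETH the time needed is $(n/\varepsilon)^{\Omega(\ln(1/\varepsilon)/\ln(1/\beta))}$ (Theorem 6.6). This matches an essentially known upper bound (Proposition 5.5).

Thus, under QETH, the class studied in [7] has no polynomial-time proper agnostic learner for any such bias, although it has one for the uniform distribution. Adding a constant term restores polynomial time.

The upper bounds rest on one inequality (Theorem 4.3). Given a prior $Q$ on the parities, an adaptive sequence of single-qubit measurements on one example returns each best parity $a$ with probability at least $\frac12\theta^2Q(a)^{1-1/\Lambda}$. A version of this inequality holds for arbitrary mixed states and for product states over any finite separated set of single-site states (Appendix A).

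### 1.2. Related Work

Agnostic learning goes back to [18]. For the uniform distribution, parities can be learned agnostically from membership queries [11, 19] and from quantum examples [1, 8]. The biased Fourier sampling of [17], on which [7] builds, finds large coefficients in an orthonormal basis adapted to the bias. Those basis functions are not parities. Best affine approximations under biased inputs were characterized in [14].

The closest work concerns agnostic tomography of product states. Write $\tau$ for the optimal fidelity.

- For stabilizer product states, Grewal, Iyer, Kretschmer and Liang [12] obtained time $n^{O(1+\ln(1/\tau))}/\varepsilon^2$.
- Chen, Gong, Ye and Zhang [10] improved this to $n^2(1/\tau)^{O(\ln(1/\tau))}/\varepsilon^2$. They asked whether the quasipolynomial dependence in any of their bounds is necessary.
- For $K$ states per site with overlaps at most $1-c$, both [10] and Bakshi et al. [3] obtained time $(nK)^{O((1+\ln(1/\tau))/c)}\mathrm{poly}(1/\varepsilon)$. The case $K=2$ gives the best previous bound for our problem that we know of.

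For unrestricted product states, inverse polynomial accuracy is NP-hard [3], and the algorithm of [4] is exponential in a power of $1/\varepsilon$. The polynomial-time agnostic learner for stabilizer states in [2] is improper.

We borrow several techniques. Extending a list of candidates one coordinate at a time comes from [3, 11, 19]. Our inequality is proved by interpolation along an analytic family [20], differentiated at an endpoint as in [15]. Our extremal example is built from a Blaschke factor; the coefficients of powers of such factors are studied in [21]. The passage from satisfiability to cliques is standard [9].

### 1.3. Structure of the Paper

Section 2 fixes notation, and Section 3 describes the learning problem. Section 4 introduces the measurement and proves the main inequality. Section 5 contains the learning algorithms, and Section 6 the extremal example and the hardness results. Section 7 concludes. Appendix A treats general discrete product states, and Appendix B contains a deferred calculation.

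## 2. Preliminaries

### 2.1. Product Distributions and Parities

For $\mu\in(-1,1)^n$, let $D_\mu(x)=\prod_i\frac{1+x_i\mu_i}{2}$ on $\{-1,1\}^n$. As in [7], $D_\mu$ is *$c$-bounded*, for $c\in(0,1]$, if $|\mu_i|\le1-c$ for all $i$. We use the parameters
$$\Lambda=\frac{2-c}{c},\qquad \gamma=\frac1\Lambda,\qquad \kappa=1-\gamma=\frac{2(1-c)}{2-c}.$$

A string $a\in\{0,1\}^n$ has Hamming weight $|a|$ and prefixes $a_{\le\ell}$. It defines the parity $\chi_a(x)=\prod_i x_i^{a_i}$ and the linear function $f^{(a)}$ with $(-1)^{f^{(a)}}=\chi_a$. The affine functions are the $f^{(a)}\oplus b$ with $b\in\{0,1\}$. For a real function $\varphi$, put
$$\mathrm{cor}_\varphi(a)=\mathbb E_{D_\mu}[\varphi\chi_a].$$

### 2.2. Standard Tools

We use the following three facts.

- *Hoeffding's inequality.* A sum of independent variables with ranges of lengths $l_i$ deviates from its mean by at least $s$ with probability at most $2\exp(-2s^2/\sum_i l_i^2)$.
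- *Chernoff's bound.* A binomial variable with mean at least $M$ is below $M/2$ with probability at most $e^{-M/8}$.
- *The three-lines theorem.* Let $F$ be entire and bounded on $0\le\mathrm{Re}\,\zeta\le1$. If $|F|\le1$ on $\mathrm{Re}\,\zeta=0$ and $|F|\le M$ on $\mathrm{Re}\,\zeta=1$, then $|F(s)|\le M^s$ for $s\in[0,1]$.

All measurements and state preparations below are explicit. Approximating them with a finite gate set costs only polylogarithmic factors, which we suppress.

## 3. The Learning Problem

A *proper agnostic learner* for a class $\mathcal F$ receives $\mu$, parameters $\varepsilon,\delta\in(0,\frac12]$, and copies of
$$|\psi_f\rangle=\sum_x\sqrt{D_\mu(x)}\,|x,f(x)\rangle$$
for an arbitrary $f:\{-1,1\}^n\to\{0,1\}$. With probability at least $1-\delta$, it has to output $h\in\mathcal F$ whose error $\mathbb P_{D_\mu}[h\ne f]$ is within $\varepsilon$ of the minimum over $\mathcal F$.

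Put $g=(-1)^f$. The error of $f^{(a)}\oplus b$ is $\frac12(1-(-1)^b\mathrm{cor}_g(a))$. So learning linear functions means maximizing $\mathrm{cor}_g$, and learning affine functions means maximizing $|\mathrm{cor}_g|$. We write
$$\theta(f)=\max_a|\mathrm{cor}_g(a)|$$
and call any $a$ attaining this value a *best parity*. Since the parities span all functions, $\theta(f)>0$.

Apply a Hadamard gate to the label qubit of $|\psi_f\rangle$ and measure it. With probability $\frac12$ the outcome is $1$, and the remaining state is $|\phi_g\rangle=\sum_x\sqrt{D_\mu(x)}g(x)|x\rangle$. Define
$$|u_{i,t}\rangle=\sum_{x_i=\pm1}\sqrt{\tfrac{1+x_i\mu_i}{2}}\;x_i^t\,|x_i\rangle\quad(t\in\{0,1\}),\qquad |u_a\rangle=\bigotimes_i|u_{i,a_i}\rangle .$$
Then
$$\langle u_{i,0}|u_{i,1}\rangle=\mu_i,\qquad\langle u_a|\phi_g\rangle=\mathrm{cor}_g(a).\tag{3.1}$$

This leads to a more general setting, which we use in Sections 4 and 5. There are $n$ finite-dimensional sites. Site $i$ carries two known unit vectors with $|\langle u_{i,0}|u_{i,1}\rangle|\le1-c$, whose projectors we denote by $\Pi_{i,0}$ and $\Pi_{i,1}$. For an arbitrary state $\rho$, let
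$$\Phi(a)=\langle u_a|\rho|u_a\rangle,\qquad\tau=\max_a\Phi(a).$$
We assume $\tau>0$ and call $a$ a *maximizer* if $\Phi(a)=\tau$. For $\rho=|\phi_g\rangle\langle\phi_g|$, equation (3.1) shows that $\tau=\theta(f)^2$ and that the maximizers are the best parities.

## 4. A Bernstein–Vazirani Algorithm with a Prior

The generalized Bernstein–Vazirani algorithm of [7] tests each qubit against $|u_{i,0}\rangle$. We instead test it against the state that a prior considers more likely, given the earlier outcomes.

> **Algorithm 1: Bernstein–Vazirani measurement with a prior**
>
> **Input:** One copy of $\rho$ and a distribution $Q$ on $\{0,1\}^\ell$, where $\ell\le n$.
>
> **Output:** A string $o$ in the support of $Q$, or $\perp$.
>
> For $i=1,\dots,\ell$:
> 1. Let $t$ be the more likely value of bit $i$ under $Q$, conditioned on $o_1\dots o_{i-1}$. Take $t=0$ in a tie. Let $p\le\frac12$ be the conditional probability of $1-t$.
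> 2. Measure site $i$ with the POVM $\{(1-\kappa p)\Pi_{i,t},\ \mathbb 1-(1-\kappa p)\Pi_{i,t}\}$. Set $o_i=t$ on the first outcome and $o_i=1-t$ on the second.
> 3. If the prefix $o_1\dots o_i$ has probability zero under $Q$, stop and output $\perp$.

For quantum examples, step 2 takes at most one Pauli $Z$ gate, the one-qubit biased Fourier transform of [17], a standard measurement and a coin toss.

The difficulty lies at the sites where a maximizer $a$ takes the less likely value. There, the best operator bound by a multiple of $\Pi_{i,a_i}$ loses a factor of order $p$, which is no better than sampling from the prior. We will lose only $p^\kappa$. To do so, we deform $|u_a\rangle$ analytically on a strip. On one edge of the strip, the deformed vector is controlled by the maximality of $a$. On the other edge, it is controlled by the POVM element. The next lemma provides the deformation of one site.

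**Lemma 4.1.** *Let $u,u'$ be unit vectors with $\langle u'|u\rangle=\beta\in(0,1)$, and let $p\in(0,\frac12]$. Put*
$$\kappa_\beta=\frac{2\beta}{1+\beta},\qquad E=\mathbb 1-(1-\kappa_\beta p)|u'\rangle\langle u'|,\qquad r=\sqrt{\frac p{1+\beta}},$$
$$v(z)=\frac{(1+\beta z)^2\,u-\beta(1-z)^2\,u'}{(1+\beta)^2}.$$
*Then:*

*(i) $v(1)=u$ and $\frac{dv}{dz}(1)=\kappa_\beta u$.*

*(ii) For $|z|=1$, the moduli of the coefficients of $u$ and $u'$ in $v(z)$ sum to $1$.*

*(iii) For $|z|=r$, we have $|v(z)\rangle\langle v(z)|\preceq(r^2/p)^{\kappa_\beta}E$.*

**Proof:** Part (i) is immediate. Part (ii) is the identity $|1+\beta z|^2+\beta|1-z|^2=(1+\beta)^2$ for $|z|=1$. Part (iii) is a calculation, which we give in Appendix B. $\square$

**Proposition 4.2.** *Let $a$ be a maximizer, let $S\subseteq[n]$, and let $p_i\in(0,\frac12]$ for $i\in S$. Put $E_i=\mathbb 1-(1-\kappa p_i)\Pi_{i,1-a_i}$ for $i\in S$ and $E_i=\Pi_{i,a_i}$ for $i\notin S$. Then*
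$$\mathrm{tr}\Big[\rho\bigotimes_iE_i\Big]\ge\tau\prod_{i\in S}p_i^{\kappa}.$$

**Proof:** Choose the phases so that $\beta_i=\langle u_{i,1-a_i}|u_{i,a_i}\rangle\ge0$. If $i\in S$ and $\beta_i=0$, then $E_i\succeq\Pi_{i,a_i}$, so we may remove $i$ from $S$. For the remaining $i\in S$, we have $\kappa_i:=\kappa_{\beta_i}\le\kappa$. Replacing $\kappa$ by $\kappa_i$ at site $i$ can only decrease the left-hand side and increase the right-hand side. We prove this stronger inequality.

Let $v_i$ and $r_i$ be given by Lemma 4.1 for $u=u_{i,a_i}$, $u'=u_{i,1-a_i}$ and $p=p_i$. Define
$$V(\zeta)=\bigotimes_{i\in S}v_i(r_i^\zeta)\otimes\bigotimes_{i\notin S}u_{i,a_i},\qquad F(\zeta)=\frac1\tau\langle u_a|\rho|V(\zeta)\rangle .$$
The function $F$ is entire and bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$. By part (i) of the lemma,
$$F(0)=1,\qquad F'(0)=\sum_{i\in S}\kappa_i\ln r_i.$$

Let $\mathrm{Re}\,\zeta=0$. By part (ii), $V(\zeta)$ is a linear combination of vectors $u_{a'}$ with coefficients whose moduli sum to $1$. The Cauchy–Schwarz inequality and the maximality of $a$ give
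$$|\langle u_a|\rho|u_{a'}\rangle|\le\sqrt{\Phi(a)\Phi(a')}\le\tau.$$
Hence $|F(\zeta)|\le1$.

Let $\mathrm{Re}\,\zeta=1$. By Cauchy–Schwarz and part (iii),
$$|F(\zeta)|^2\le\frac1\tau\langle V(\zeta)|\rho|V(\zeta)\rangle\le\frac1\tau\,\mathrm{tr}\Big[\rho\bigotimes_iE_i\Big]\prod_{i\in S}\Big(\frac{r_i^2}{p_i}\Big)^{\kappa_i}=:M^2 .$$

The three-lines theorem gives $\ln|F(s)|\le s\ln M$ for $s\in[0,1]$, with equality at $s=0$. Comparing derivatives at $0$ yields $\prod_{i\in S}r_i^{2\kappa_i}\le M^2$. The powers of $r_i$ cancel, and what remains is the claim. $\square$

**Theorem 4.3.** *Let $a$ be a maximizer with $Q(a_{\le\ell})>0$. Then Algorithm 1 outputs $a_{\le\ell}$ with probability at least*
$$\tau\,Q(a_{\le\ell})^{1-1/\Lambda}.$$

**Proof:** Let $q_i$ be the conditional probability of $a_i$ given $a_{\le i-1}$. Let $M_i$ be the POVM element for the outcome $a_i$ after the history $a_{\le i-1}$. The probability in question is $\mathrm{tr}[\rho(M_1\otimes\dots\otimes M_\ell\otimes\mathbb 1)]$.

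Let $S$ be the set of $i\le\ell$ at which $a_i$ differs from the value $t$ chosen in step 1. For $i\in S$, the operator $M_i$ is the $E_i$ of Proposition 4.2 with $p_i=q_i$. For the other $i\le\ell$, Bernoulli's inequality gives
$$M_i=(1-\kappa(1-q_i))\Pi_{i,a_i}\succeq q_i^\kappa\,\Pi_{i,a_i}.$$
For $i>\ell$ we use $\mathbb 1\succeq\Pi_{i,a_i}$. Proposition 4.2 now bounds the probability from below by $\tau\prod_{i\le\ell}q_i^\kappa=\tau Q(a_{\le\ell})^\kappa$. $\square$

**Corollary 4.4.** *There are at most $\tau^{-\Lambda}$ maximizers. In particular, under a $c$-bounded product distribution, every Boolean function $f$ has at most $\theta(f)^{-2\Lambda}$ best parities.*

**Proof:** Let $Q$ be uniform on the $m$ maximizers. The output probabilities sum to at most $1$, so $m\cdot\tau m^{-1+1/\Lambda}\le1$. $\square$

For $c=1$, Algorithm 1 reduces to Fourier sampling and Corollary 4.4 to Parseval's bound.

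## 5. Upper Bounds on the Running Time

### 5.1. Affine Functions

Fix a threshold $\tau_0\in(0,1]$ and put $N=(4/\tau_0)^\Lambda$. Theorem 4.3 lets us shorten any list longer than $N$ without losing a maximizer.

**Lemma 5.1.** *Let $L\subseteq\{0,1\}^\ell$ with $|L|>N$. Run Algorithm 1 on $m=\lceil2|L|\ln(1/\delta')\rceil$ copies of $\rho$, with $Q$ uniform on $L$. Keep the strings that are output at least $2m/|L|$ times. Then at most $|L|/2$ strings are kept. If $\tau\ge\tau_0$ and $a$ is a maximizer with $a_{\le\ell}\in L$, then $a_{\le\ell}$ is kept with probability at least $1-\delta'$.*

**Proof:** The first claim follows by counting. For the second, each run returns $a_{\le\ell}$ with probability at least $\tau_0|L|^{1/\Lambda-1}\ge4/|L|$. Chernoff's bound gives a failure probability of at most $e^{-m/(2|L|)}\le\delta'$. $\square$

> **Algorithm 2: Listing a maximizer**
>
> **Input:** Copies of $\rho$ and parameters $\tau_0,\delta$.
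>
> **Output:** A list of at most $N$ strings.
>
> **Success Probability:** If $\tau\ge\tau_0$, each maximizer is listed with probability at least $1-\delta$.
>
> 1. Let $L$ consist of the empty string.
> 2. For $\ell=1,\dots,n$: replace $L$ by $L\times\{0,1\}$. If now $|L|>N$, apply Lemma 5.1 with $\delta'=\delta/n$.
> 3. Output $L$.

The success probability follows from the union bound, and the algorithm uses $O(nN\ln(n/\delta))$ copies. If $L$ is stored as a binary tree with subtree sizes, each run of Algorithm 1 takes time $\mathrm{poly}(n)$ on qubits.

**Theorem 5.2.** *Let $D_\mu$ be a known $c$-bounded product distribution, and put $N=(2/\varepsilon)^{2(2-c)/c}$. The affine functions have a proper agnostic learner that uses $O(nN\ln(n/\delta))$ quantum examples and time $N\cdot\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$. The polynomial does not depend on $c$, and only adaptive single-qubit measurements are used.*

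**Proof:** Run Algorithm 2 on copies of $|\phi_g\rangle$ with $\tau_0=\varepsilon^2$ and confidence parameter $\delta/3$. By Chernoff's bound, the stated number of examples supplies enough copies except with probability $\delta/3$.

Take as candidates all $f^{(a)}\oplus b$ with $a\in L\cup\{0\}$ and $b\in\{0,1\}$. If $\theta(f)\ge\varepsilon$, then an optimal affine function is a candidate except with probability $\delta/3$. If $\theta(f)<\varepsilon$, then the optimal error exceeds $\frac12-\frac\varepsilon2$, and one of the two constant functions has error at most $\frac12$. In both cases some candidate is within $\varepsilon/2$ of the optimum.

Measure $O(\varepsilon^{-2}(n+\ln(1/\delta)))$ further examples in the computational basis. By Hoeffding's inequality, this estimates the errors of all candidates to within $\varepsilon/4$, except with probability $\delta/3$. Output the candidate with the smallest estimate. $\square$

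**Remark 5.3.** Suppose each example carries fresh random labels, independent for different $x$, with $\mathbb E[g(x)]=\varphi(x)$. This is the model of [8], and it includes the independent label flips of [13]. Then $\rho=\mathbb E|\phi_g\rangle\langle\phi_g|$ and
$$\Phi(a)=\mathrm{cor}_\varphi(a)^2+\sum_xD_\mu(x)^2(1-\varphi(x)^2).$$
The last term does not depend on $a$. So Theorem 5.2 holds in this model too, with the error measured against the random labels.

**Remark 5.4.** The number of examples can be made polylogarithmic in $n$. Lemma 5.1 applies to any block of sites, and disjoint blocks can be measured on the same copies. Start with single sites and merge blocks in pairs for $\lceil\log_2n\rceil$ rounds. After each merge, halve the product list, which has size at most $N^2$, until its size is at most $N$. This uses $O(N^2\ln(2n)\ln(nN/\delta))$ examples.

### 5.2. Linear Functions

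The best linear function need not maximize $|\mathrm{cor}_g|$, so Theorem 4.3 does not apply to it. One can instead list all well-correlated parities. The following bound is essentially contained in [3, 10]. We include the short argument for comparison with Section 6.

**Proposition 5.5.** *If $|\mu_i|\le\beta$ for all $i$, where $\beta\in(0,1)$, then the linear functions have a proper agnostic learner with running time $(n/\varepsilon)^{O(1+\ln(1/\varepsilon)/\ln(1/\beta))}$, for constant $\delta$.*

**Proof:** Put $\tau_0=\varepsilon^2/4$ and $k=\lceil\ln(4/\tau_0)/\ln(1/\beta)\rceil$. Let $L\subseteq\{0,1\}^\ell$ be a set of strings whose product states have fidelity at least $\tau_0/2$ with the first $\ell$ qubits of $|\phi_g\rangle$. The sum of these fidelities is at most the norm of the Gram matrix of the product states. Bounding its row sums gives
$$|L|\tau_0/2\le(n+1)^k+|L|\beta^k.$$
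Since $\beta^k\le\tau_0/4$, we get $|L|\le4(n+1)^k/\tau_0$.

The fidelity of a prefix cannot increase when the prefix is extended. So we extend prefixes one bit at a time, estimate their fidelities to within $\tau_0/4$, and keep those with estimate at least $3\tau_0/4$. The final list contains every $a$ with $|\mathrm{cor}_g(a)|\ge\varepsilon/2$.

The errors of any two unlisted linear functions differ by at most $\varepsilon/2$. We add one of them to the list, if there is one, and select a candidate as in Theorem 5.2. $\square$

## 6. Lower Bounds

Throughout this section, all biases equal a fixed $\beta=1-c\in(0,1)$. Thus $\Lambda=\frac{1+\beta}{1-\beta}$.

### 6.1. Functions with Prescribed Correlations

Both of our lower bounds start from a polynomial in $a$ and turn it into the correlations of a Boolean function.

**Lemma 6.1.** *Let $P(a)=\sum_{U\subseteq[n]}p_U\prod_{i\in U}a_i$ have real coefficients, and put*
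$$\varphi_P(x)=\sum_Up_U\prod_{i\in U}\omega(x_i),\qquad\omega(x_i)=\frac{\beta(x_i-\beta)}{1-\beta^2}.$$
*Then $\mathrm{cor}_{\varphi_P}(a)=\beta^{|a|}P(a)$ and $\|\varphi_P\|_\infty\le\sum_U|p_U|c^{-|U|}$.*

**Proof:** We have $\mathbb E[x_i^{a_i}]=\beta^{a_i}$, $\mathbb E[\omega(x_i)x_i^{a_i}]=a_i\beta^{a_i}$ and $|\omega|\le1/c$. Multiply over the coordinates. $\square$

**Lemma 6.2.** *Let $n\ge4$ and $\varphi:\{-1,1\}^n\to[-1,1]$. Let the random variables $\xi(y)$, for $y\in\{-1,1\}^n$, be $4n$-wise independent and uniform on $\{-1+(2j+1)2^{-n}:0\le j<2^n\}$. Put $g(x,y)=1$ if $\xi(y)\le\varphi(x)$, and $g(x,y)=-1$ otherwise. With probability at least $1-2^{1-2n}$, all $a,a'\in\{0,1\}^n$ satisfy*
$$\big|\mathrm{cor}_g(a,a')-\beta^{|a'|}\mathrm{cor}_\varphi(a)\big|\le\lambda_n:=4\sqrt n\Big(\frac{1+\beta^2}2\Big)^{n/2}+2^{-n}.$$

**Proof:** We have $|\mathbb E_\xi\, g(x,y)-\varphi(x)|\le2^{-n}$. So the mean of $\mathrm{cor}_g(a,a')$ is within $2^{-n}$ of $\beta^{|a'|}\mathrm{cor}_\varphi(a)$. Moreover,
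$$\mathrm{cor}_g(a,a')=\sum_yD_\mu(y)X_y,$$
where $X_y\in[-1,1]$ depends only on $\xi(y)$. Let $Y$ be the deviation of this sum from its mean, and let $\sigma^2=\sum_yD_\mu(y)^2=(\frac{1+\beta^2}2)^n$.

Under full independence, Hoeffding's inequality gives $\mathbb P[|Y|\ge s]\le2e^{-s^2/(2\sigma^2)}$. Integrating, we obtain
$$\mathbb E[Y^{4n}]\le2(2n)!\,(2\sigma^2)^{2n}\le2(4n\sigma^2)^{2n}.$$
This moment is the same under $4n$-wise independence. Markov's inequality gives $\mathbb P[|Y|>4\sqrt n\,\sigma]\le2\cdot4^{-2n}$, and a union bound over the $4^n$ pairs finishes the proof. $\square$

A random polynomial of degree less than $4n$ over $\mathbb F_{2^n}$ provides such a $\xi$. Hence $g$ has a polynomial-size circuit whenever $\varphi$ does. Also, $g$ inherits every symmetry of $\varphi$ in $x$.

### 6.2. The Number of Best Parities

We now show that the exponent in Corollary 4.4 is exact.

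**Theorem 6.3.** *Let $0<\Lambda'<\Lambda$. There are functions $f_n:\{-1,1\}^{2n}\to\{0,1\}$ with $\theta(f_n)=n^{-\Theta(1)}$ such that, for all large $n$, the function $f_n$ has at least $\theta(f_n)^{-2\Lambda'}$ best parities.*

The idea is to use a symmetric polynomial of degree $d$. Normalizing it makes $\theta$ about $n^{-d/2}$. If the largest correlation occurs at weight $w$, then $\binom nw$ parities tie. So we need $w/d$ to be close to $\Lambda$.

**Lemma 6.4.** *Let $0<\Lambda'<\Lambda$. For all large $d$ there is a nonzero real polynomial $P$ of degree at most $d$ such that $\max_{w\in\mathbb N_0}\beta^w|P(w)|$ is attained only at integers $w>\Lambda'd$.*

**Proof:** Choose $s\in(0,1)$ with $(1-s)\Lambda>\Lambda'$, and define
$$q(z)=s+(1-s)\frac{z-\beta}{1-\beta z},\qquad A(z)=\frac{q(z)^d}{1-\beta z}=\sum_{w\ge0}A_wz^w.$$
The function $A$ is a real linear combination of the $(1-\beta z)^{-j-1}$ with $0\le j\le d$. These have coefficients $\beta^w\binom{w+j}{j}$. Hence $A_w=\beta^wP(w)$ for a polynomial $P$ of degree at most $d$.

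We have $q(1)=1$, $q'(1)=(1-s)\Lambda$ and $|q(-1)|=|2s-1|<1$. For $r<1/\beta$, the real Möbius map $q$ sends the circle $|z|=r$ to the circle with diameter between $q(-r)$ and $q(r)$. So for $r$ near $1$, the maximum of $|q|$ on $|z|=r$ is $q(r)$. Cauchy's estimate gives
$$|A_w|\le\frac{q(r)^dr^{-w}}{1-\beta r}.$$

Since $\Lambda'<q'(1)<\Lambda$, we can fix $r_-<1<r_+$ near $1$ with $q(r_-)<r_-^{\Lambda'}$ and $q(r_+)<r_+^{\Lambda}$. Taking $r=r_-$ shows that $\max_{w\le\Lambda'd}|A_w|$ is exponentially small in $d$. Taking $r=r_+$ shows the same for $\sum_{w>\Lambda d}|A_w|$.

On the other hand, $\sum_wA_w=A(1)=1/c>1$. So for large $d$, some $|A_w|$ is at least $1/(\Lambda d+1)$. The maximum exists because $A_w\to0$, and it cannot be attained at $w\le\Lambda'd$. $\square$

**Proof of Theorem 6.3:** Fix $d$, $P$ and $A_w=\beta^wP(w)$ as in Lemma 6.4. Let $W$ be the finite set of $w$ that maximize $|A_w|$, and let $w_0=\min W$. Choose $\nu>0$ with $\Lambda'(d+\nu)<w_0$, and put $Z=n^{(d+\nu)/2}$.

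Write $P(w)=\sum_{j\le d}p_j\binom wj$. Then $P(|a|)$ is a multilinear polynomial with coefficients $p_U=p_{|U|}$. Let $\varphi$ be the symmetric function that Lemma 6.1 assigns to it, so that $\mathrm{cor}_\varphi(a)=A_{|a|}$.

We first truncate $\varphi$. For fixed $j$, expand $\mathbb E[\varphi^{2j}]$ as a sum over tuples $(U_1,\dots,U_{2j})$ of sets of size at most $d$. Since $\mathbb E[\omega]=0$, a term vanishes unless every index that occurs does so at least twice. The remaining terms involve at most $dj$ indices and are bounded. Hence $\mathbb E[\varphi^{2j}]=O(n^{dj})$. Let $\varphi^*$ be $\varphi$ clipped to $[-Z,Z]$. For a sufficiently large fixed $j$,
$$\mathbb E|\varphi-\varphi^*|\le\frac{\mathbb E[\varphi^{2j}]}{Z^{2j-1}}=O\big(n^{d/2-\nu(2j-1)/2}\big)=o(1).$$

Apply Lemma 6.2 to $\varphi^*/Z$, fix a $\xi$ for which its conclusion holds, and define $f_n$ by $g=(-1)^{f_n}$. Since $Z\lambda_n\to0$, we have, uniformly in $a$ and $a'$,
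$$Z\cdot\mathrm{cor}_g(a,a')=\beta^{|a'|}A_{|a|}+o(1).$$
Thus $\theta(f_n)=\Theta(1/Z)$. Because $A_w\to0$, we also have $\sup_{w\notin W}|A_w|<|A_{w_0}|$. So for large $n$, every best parity $(a,a')$ has $|a|\in W$.

The function $g$ is symmetric in $x$, so permuting $a$ gives another best parity. There are therefore $\Omega(n^{w_0})$ best parities. This exceeds $\theta(f_n)^{-2\Lambda'}=\Theta(n^{\Lambda'(d+\nu)})$ for large $n$. $\square$

By the counting argument of Corollary 4.4, it follows that no measurement at all satisfies Theorem 4.3 with a smaller exponent of $Q$. The list size in Algorithm 2 has the optimal exponent as well.

### 6.3. Lower Bounds on the Running Time

We use the following assumption.

**QETH.** There is $\alpha>0$ such that no bounded-error quantum algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\alpha M})$.

By the sparsification lemma [16], this is equivalent to the version that counts variables. From now on $\beta$ is rational, and we identify $a\in\{0,1\}^n$ with a set of vertices.

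**Lemma 6.5.** *Let $G$ be a graph on $n\ge\max\{4,2/c\}$ vertices, and let $1\le k\le n$. Put $Z=3n^3/c^2$ and $\varepsilon=\beta^k/(8nZ)$, and suppose that $\lambda_n\le\varepsilon$. In randomized polynomial time one can construct circuits for functions $f_1,f_2$ on $2n$ bits such that, if $G$ has a $k$-clique, each of the following holds with probability at least $1-2^{1-2n}$.*

*(i) If the error of $f^{(a,a')}$ w.r.t. $f_1$ is within $\varepsilon$ of the optimum over linear functions, then $a$ is a clique of size at least $k$.*

*(ii) Suppose $k=\lfloor\beta/c\rfloor$. If the error of $f^{(a,a')}\oplus b$ w.r.t. $f_2$ is within $\varepsilon$ of the optimum over affine functions, then $a$ is a $k$-clique.*

**Proof:** Let $e(a)=\sum a_ia_j$, where the sum runs over the non-edges $\{i,j\}$ of $G$. Let $t_0\in[\frac12,\frac32)$ be $\frac12$ plus the fractional part of $\beta/c$. Define
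$$P_1(a)=|a|-k+1-n\,e(a),\qquad P_2(a)=|a|+t_0-\frac{e(a)}n.$$
Both polynomials have degree at most two, and the absolute values of their coefficients sum to at most $3n^3$. So $\|\varphi_{P_j}\|_\infty\le Z$. Let $f_j$ be obtained from $\varphi_{P_j}/Z$ by Lemma 6.2. Its correlations are within $\varepsilon$ of
$$\Gamma_j(a,a')=\beta^{|a|+|a'|}P_j(a)/Z.$$
An excess error of $\varepsilon$ costs $2\varepsilon$ in correlation. So the pair $(a,a')$ maximizes $\Gamma_1$ up to $4\varepsilon$ in case (i), and $|\Gamma_2|$ up to $4\varepsilon$ in case (ii).

(i) A $k$-clique with $a'=0$ gives $\Gamma_1=\beta^k/Z>4\varepsilon$. Hence $P_1(a)>0$, which forces $e(a)=0$ and $|a|\ge k$.

(ii) Since $e(a)\le n|a|$, we have $P_2\ge0$. Put $T(w)=\beta^w(w+t_0)$. As $t_0=\beta/c-k+\frac12$,
$$T(w+1)-T(w)=c\beta^w\big(k-\tfrac12-w\big).$$
So $T(w)\le T(k)-c\beta^k/2$ for every integer $w\ge0$ other than $k$.

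A $k$-clique with $a'=0$ gives $\Gamma_2=T(k)/Z$. If $|a|\ne k$, then $|\Gamma_2|$ is smaller by at least $c\beta^k/(2Z)$. If $|a|=k$ and $a$ is not a clique, it is smaller by at least $\beta^k/(nZ)$. Both gaps are at least $8\varepsilon$, so $a$ is a $k$-clique. $\square$

**Theorem 6.6.** *Assume QETH. There is a constant $\alpha'>0$ such that the following holds for every fixed rational bias $\beta=1-c\in(0,1)$ and $\delta=\frac14$.*

*(i) The linear functions have no proper agnostic learner with running time*
$$\mathrm{poly}(n/\varepsilon)\cdot(n/\varepsilon)^{\alpha'\ln(1/\varepsilon)/\ln(1/\beta)}.$$

*(ii) If $c\le\alpha'$, the affine functions have no proper agnostic learner with running time $O((n/\varepsilon)^{\alpha'/c})$.*

*Both statements hold even if the learner may also make quantum membership queries.*

**Proof:** Take a 3-CNF formula with $M$ clauses, where $M$ is large, and an integer $k\ge2$. After repeating clauses if necessary, split them into $k$ groups of size $\lceil M/k\rceil$. Create one vertex for each way of choosing a literal from every clause of a group. Join two vertices from different groups if their literals, taken together, are consistent. This graph has $n=k3^{\lceil M/k\rceil}$ vertices, and it has a $k$-clique exactly when the formula is satisfiable.

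Apply Lemma 6.5 and run the learner for its stated time on the resulting function. Each example or query is simulated with the circuit in time $O(n^C)$, where $C$ is an absolute constant. Accept if the output $a$ is a clique of size at least $k$. This test never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $\frac34-o(1)$, provided that $\lambda_n\le\varepsilon$. In both cases below $\varepsilon\ge n^{-O(1)}$, so this condition holds for large $M$.

(i) Put $\Delta=\ln(1/\beta)$ and $k=\lceil\sqrt{M/\Delta}\rceil$. For large $M$, with absolute implied constants,
$$\ln n=\Theta(\sqrt{M\Delta}),\qquad\ln(1/\varepsilon)=k\Delta+4\ln n+\ln(24/c^2)=O(\sqrt{M\Delta}).$$
Every factor polynomial in $n/\varepsilon$ is therefore $2^{o(M)}$, and the total time is $2^{O(\alpha'M)+o(M)}$. This contradicts QETH if $\alpha'$ is a sufficiently small multiple of $\alpha$.

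(ii) We may assume $\alpha'\le\frac14$. Then $k=\lfloor\beta/c\rfloor\ge\frac1{2c}\ge2$. With implied constants depending on $c$, we have $n=O(3^{2cM})$ and $1/\varepsilon=O(n^4)$. The total time is
$$O\big(n^{5\alpha'/c+C}\big)=O\big(3^{(10\alpha'+2Cc)M}\big).$$
Since $c\le\alpha'$, this again contradicts QETH for small enough $\alpha'$. $\square$

So, under QETH, the exponent in Proposition 5.5 is optimal up to a constant factor, and so is the exponent in Theorem 5.2 for small $c$. The proof also shows where the two classes differ. The polynomial $P_1$ hides a small positive correlation among much larger negative ones. An affine learner can negate one of the latter, but a linear learner has to find the clique.

## 7. Conclusion and Outlook

We have determined the limits of the learning results of [7] when the labels are arbitrary. For a fixed common bias $\beta=1-c$, they are as follows. The lower bounds in the last two rows assume QETH and rational $\beta$.

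| | Upper bound | Lower bound |
|---|---|---|
| Number of best parities | $\theta^{-2\Lambda}$ | $\theta^{-2\Lambda'}$ for every $\Lambda'<\Lambda$ |
| Time, affine functions | $(2/\varepsilon)^{2\Lambda}\,\mathrm{poly}(n,1/\varepsilon)$ | $(n/\varepsilon)^{\Omega(1/c)}$ for small $c$ |
| Time, linear functions | $(n/\varepsilon)^{O(1+\ln(1/\varepsilon)/\ln(1/\beta))}$ | $(n/\varepsilon)^{\Omega(\ln(1/\varepsilon)/\ln(1/\beta))}$ |

We leave the following questions open.

- Our hard instances have $\varepsilon=1/\mathrm{poly}(n)$. What is the best joint dependence on $n$ and $\varepsilon$ for linear functions when $1/\varepsilon$ is much smaller than $n$?
- Does Theorem 5.2 remain true if the bias vector is unknown?
- What is the exact exponent for the number of maximizers when there are $K>2$ states per site?

## Appendix A. Discrete Product States

We now allow more than two states per site. Each site has dimension $d_0$ and carries a known set of at most $K$ unit vectors $u_{i,t}$, where $K\ge2$. Their pairwise overlaps have modulus at most $1-c$. The class consists of all products of these vectors, and $\Pi_{i,t}$, $\Phi$ and $\tau$ are defined as before.

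**Theorem A.1.** *Put $\Lambda_K=2\log_2(2K)/c$. Every state $\rho$ with $\tau>0$ has at most $\tau^{-\Lambda_K}$ maximizers. Given $0<\tau_0\le\tau$ and copies of $\rho$, one can find a member of the class with fidelity at least $\tau-\varepsilon$, with probability at least $1-\delta$, in time*
$$(4/\tau_0)^{\Lambda_K}\cdot\mathrm{poly}(n,d_0,K,1/\varepsilon,\ln(1/\delta)).$$

If $\tau<\varepsilon$, every output is acceptable, so taking $\tau_0=\varepsilon$ removes the promise. Stabilizer product states have $K=6$ and $c=1-2^{-1/2}$. They therefore admit proper agnostic tomography in time $\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$.

**Proof:** Put $\gamma'=1/\Lambda_K$. Then $(2K)^{\gamma'}=2^{c/2}\le2^\gamma$, and in particular $\gamma'\le\gamma$. We modify step 2 of Algorithm 1. Let $(q_t)$ be the conditional distribution of the current symbol under $Q$. By concavity, any probability vector with at most $K$ entries satisfies $\sum_tq_t^{1-\gamma'}\le K^{\gamma'}$. Any unused part of a POVM below leads to the output $\perp$.

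*Case 1: all $q_t<\frac12$.* Put $y_t=q_t^{1-\gamma'}$ and use the elements $y_t\Pi_{i,t}$. The norm of their sum equals that of the matrix with entries $\sqrt{y_sy_t}\langle u_{i,s}|u_{i,t}\rangle$. In modulus, these entries are at most those of $(1-c)\sqrt y\sqrt y^{\,T}+c\,\mathrm{diag}(y)$. So the norm is at most
$$(1-c)K^{\gamma'}+c\,2^{\gamma'-1}\le K^{\gamma'}(1-c/2)\le2^{c/2}e^{-c/2}\le1,$$
and the elements are admissible.

*Case 2: some $q_t\ge\frac12$.* Put $p=1-q_t$. For the symbol $t$, use the element
$$(1-\kappa p)\Pi_{i,t}\succeq q_t^{1-\gamma'}\Pi_{i,t}.$$
For each $s\ne t$ with $q_s>0$, use
$$\pi_s\big(\mathbb 1-(1-\kappa p)\Pi_{i,t}\big),\qquad\pi_s=K^{-\gamma'}(q_s/p)^{1-\gamma'}.$$
These elements are admissible because $\sum_s\pi_s\le1$. Since $p\le\frac12$, we also have
$$\pi_sp^\kappa=q_s^{1-\gamma'}K^{-\gamma'}p^{\gamma'-\gamma}\ge q_s^{1-\gamma'}\,2^\gamma(2K)^{-\gamma'}\ge q_s^{1-\gamma'}.\tag{A.1}$$

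Let $a$ be a maximizer whose prefix has positive probability under $Q$. Let $S$ be the set of sites at which Case 2 applies along $a$ and $a_i\ne t$. Apply Proposition 4.2 to the subclass that allows only $a_i$ and $t$ at these sites, and $a_i$ and any one other symbol elsewhere. The string $a$ is still a maximizer in this subclass. Together with (A.1), this shows that the modified algorithm outputs $a_{\le\ell}$ with probability at least $\tau Q(a_{\le\ell})^{1-\gamma'}$.

Corollary 4.4 and Lemma 5.1 now hold with $\Lambda_K$ in place of $\Lambda$. In Algorithm 2, each extension multiplies the size of the list by at most $K$. We halve the list at most $\lceil\log_2K\rceil$ times per site, and divide $\delta'$ accordingly. Finally, we estimate the fidelity of each listed state to within $\varepsilon/2$ by measuring its single-site projectors, and output the best one. $\square$

## Appendix B. Proofs

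**Proof of Lemma 4.1 (iii):** In this proof only, write $c=1-\beta$, $\kappa=\kappa_\beta$ and $\gamma=1-\kappa=c/(1+\beta)$. By Cauchy–Schwarz, $|v\rangle\langle v|\preceq\langle v|E^{-1}|v\rangle E$. Since $r^2/p=1/(1+\beta)$, it suffices to show that
$$J(z):=(1+\beta)\langle v(z)|E^{-1}|v(z)\rangle\le(1+\beta)^\gamma\qquad\text{for }|z|=r.$$

Write $u=\beta u'+\sqrt{1-\beta^2}\,u''$, where $u''$ is a unit vector orthogonal to $u'$. Then
$$v(z)=\kappa z\Big(1-\frac{cz}2\Big)u'+\frac{\sqrt{1-\beta^2}\,(1+\beta z)^2}{(1+\beta)^2}\,u''.$$
The operator $E^{-1}$ has eigenvalue $1/(\kappa p)$ on $u'$ and $1$ on $u''$. So for $|z|=r$,
$$J(z)=\kappa\Big|1-\frac{cz}2\Big|^2+\frac\gamma{1+\beta}\,|1+\beta z|^4 .$$
On this circle, $J$ is a convex function of $\mathrm{Re}\,z$. Its maximum is therefore attained at $z=\pm r$. At these two points, expanding and using $\kappa c=2\beta\gamma$ gives
$$J(z)=1+\frac{\gamma\beta}{1+\beta}\big(R(z)-1\big),\qquad R(z)=2cz+6\beta z^2+\frac{1-\beta^2}2z^2+4\beta^2z^3+\beta^3z^4 .$$

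The coefficients of $R$ are nonnegative, so it is enough to bound $R(r)$. From $r^2\le\frac1{2(1+\beta)}$ we obtain the following five estimates:

- $2cr\le\sqrt2\,c$.
- $6\beta r^2\le\frac{3\beta}{1+\beta}\le\frac c3+\frac{5\beta}3$, where the second inequality is equivalent to $(1-2\beta)^2\ge0$.
- $\frac{1-\beta^2}2r^2\le\frac c4$.
- $4\beta^2r^3\le\frac\beta2$, because $8\beta^2\le(1+\beta)^3$.
- $\beta^3r^4\le\frac\beta{16}$, because $\beta r^2\le\frac14$.

Adding them and using $\sqrt2<\frac{17}{12}$, we find
$$R(r)\le\Big(\sqrt2+\frac7{12}\Big)c+\frac{107}{48}\beta\le2c+\frac73\beta=2+\frac\beta3 .$$
Finally, for $0<\beta<1$,
$$\frac{\beta(1+\beta/3)}{1+\beta}\le\frac{2\beta}{2+\beta}\le\ln(1+\beta).$$
Hence $J(z)\le1+\gamma\ln(1+\beta)\le(1+\beta)^\gamma$, as required. $\square$
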